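\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rew}{\texttt{Rew}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rms}[1]{\left\|#1\right\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pace}{\textnormal{\textsc{Pace}}}

\title{The Minimax Regret of Online Resource Allocation\\ with Replenishable Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
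In \emph{Online Resource Allocation} (ORA) with replenishable budgets, an action may use up some of the $m$ resources while restoring others. Let $\nu=\rho+\beta$ be the per-round budget plus the replenishment of the void action. Chiefari, Stradi and Marchesi recently proved an $\cO(m\sqrt T/\nu)$ bound on both the stochastic regret and the adversarial $\alpha$-regret. We show that, up to a factor $\cO(\sqrt{\log(8m/\nu)})$, the minimax stochastic regret is
\[
\min\Big\{\,m^{1/4}\sqrt{T/\nu},\ \ \sqrt T/\nu,\ \ T\,\Big\}
\]
whenever $\rho\le 1/2$ and $\nu T$ exceeds an absolute constant. The upper bound holds for all parameters. It is attained by an algorithm that does not know $\beta$, never violates a budget, and has $\alpha$-regret of the same order on every input sequence. A second configuration pays an extra factor $\log T$ in the stochastic regret and has expected $\alpha$-regret at most $7$ on every fixed sequence. The algorithm re-solves the empirical allocation problem and rejects a small fraction of the proposed actions, chosen so that consumption stays balanced.
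\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{Online Resource Allocation} (ORA), requests arrive over $T$ rounds. Each request reveals the reward and the resource consumption of every action, and the agent must commit to an action before the next request arrives. A \emph{best-of-both-worlds} algorithm has sublinear regret when requests are i.i.d., and earns a fixed fraction of the optimum when they are arbitrary \citep{blm}.

\citet{csm} extended such guarantees to \emph{replenishable} budgets. In their model consumption may be negative, each of the $m$ resources has budget $\rho T$, and a void action restores at least $\beta$ units of every resource. Write $\nu:=\rho+\beta$ for the resulting \emph{margin}. When $\beta$ is known, their dual gradient method has stochastic regret at most $(2+12m\sqrt T)/\nu$. The same bound holds for its adversarial $\alpha$-regret, with $\alpha=\nu/(1+\beta)$. When $\beta$ is unknown, both bounds are of order $m\sqrt T/\rho$.

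These bounds are informative only when $T$ is at least of order $m^2/\nu^2$. With non-negative consumption, by contrast, regret $\cO(\sqrt{T\log(2m)/\rho})$ is possible \citep{krtv}. That rate rests on the fact that a bounded non-negative variable with a small mean has a small variance, which is false for signed variables. This leads to the question we study.
\begin{quote}\centering
\emph{When consumption is signed, how must the regret depend on the margin\\ and on the number of resources?}
\end{quote}

\subsection{Original Contribution}

For $x\in(0,2]$, define
\begin{equation}\label{eq:kappa}
\Lambda(x):=\log\frac{8m}{x},\qquad
\kappa(x):=\sqrt{\Lambda(x)}\,\min\left\{\frac{m^{1/4}}{\sqrt x},\ \frac1x\right\}.
\end{equation}
Our results, summarized in Table~\ref{tab}, are the following.
\begin{itemize}
\item \emph{Stochastic setting.} We obtain regret $\cO(\kappa(\nu)\sqrt T)$ without knowing $\beta$ (Theorem~\ref{thm:stoc}). It is enough that the void action never consumes and replenishes $\beta$ \emph{in expectation}. This answers the first open problem of \citet{csm} for i.i.d.\ inputs and a non-consuming void action.
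\item \emph{Adversarial setting.} The same algorithm has $\alpha$-regret $\cO(\kappa(\nu)\sqrt T)$ in every realization. A second configuration has expected $\alpha$-regret at most $7$ on every fixed sequence, and stochastic regret $\cO(\kappa(\nu)\sqrt T\log(2T))$ (Theorem~\ref{thm:adv}).
\item \emph{Lower bound.} If $\rho\le1/2$ and $\nu T$ exceeds an absolute constant, every algorithm has worst-case stochastic regret $\Omega(\min\{m^{1/4}\sqrt{T/\nu},\sqrt T/\nu,T\})$, even if it knows the distribution (Theorem~\ref{thm:lower}).
\end{itemize}
We always have $\kappa(\nu)=\cO(\sqrt{\log(2m)}/\nu)$. Thus, up to an absolute constant, the first configuration is never worse than the bounds of \citet{csm}, and it replaces their factor $m$ by at most $\sqrt{\log(2m)}$. For fixed $m$, the exponent of $1/\nu$ drops from $1$ to $1/2$. The lower bound also separates signed from non-negative consumption, since the factor $m^{1/4}$ does not occur in the latter case.

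\begin{table}[t]
\centering\small
\caption{Guarantees up to absolute constants, with $\nu=\rho+\beta$ and $\kappa$ as in \eqref{eq:kappa}. The lower bound assumes that $\rho\le1/2$ and that $\nu T$ exceeds an absolute constant.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
&\textbf{Knows $\beta$}&\textbf{Stochastic regret}&\textbf{Adversarial $\alpha$-regret}\\
\midrule
\citet{csm}&yes&$m\sqrt T/\nu$&$m\sqrt T/\nu$\\
\citet{csm}&no&$m\sqrt T/\rho$&$m\sqrt T/\rho$\\
\midrule
This work, configuration I&no&$\kappa(\nu)\sqrt T$&$\kappa(\nu)\sqrt T$\\
This work, configuration II&no&$\kappa(\nu)\sqrt T\log(2T)$&$1$ (in expectation)\\
This work, lower bound&yes&$\min\{T,\ \kappa(\nu)\sqrt{T/\Lambda(\nu)}\}$&--\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Challenges}

Under a policy that is feasible in expectation, cumulative consumption can fluctuate by $\sqrt T$. Covering this with void rounds, each worth $\nu$, costs $\sqrt T/\nu$. To do better, we reduce the fluctuation itself. Rejecting a well-chosen fraction $\epsilon$ of the actions keeps it at roughly $\sqrt m/\epsilon$. The total cost is then $\epsilon T+\sqrt m/(\epsilon\nu)$, whose minimum is of order $m^{1/4}\sqrt{T/\nu}$.

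The policy also has to be learned. A sample of size $n$ may estimate its mean consumption only to within $1/\sqrt n$, and tightening the constraints by that much would bring back the cost $\sqrt T/\nu$. We therefore re-solve the empirical problem with the current request included and with no tightening. The centered consumptions are then martingale differences in \emph{reverse} time, while rejections must be decided in forward time. Our main observation is that a linear rejection rule reconciles the two. Unrolling its recursion multiplies each consumption vector by a matrix that depends only on \emph{later} vectors, so the reverse martingale structure is preserved.

\subsection{Related works}

\paragraph{Online Resource Allocation}
For packing problems with budget $B$ and stochastic or random-order inputs, the optimal competitive ratio is $1-\Theta(\sqrt{\log(2m)/B})$ \citep{awy,krtv,gm,djsw}. We take from \citet{krtv} the idea of solving the scaled problem on the observed prefix, as well as the idea of exposing the inputs backwards in the analysis. \citet{blm} prove best-of-both-worlds guarantees for dual mirror descent with non-negative consumption. \citet{cscm} add signed long-term constraints, which may be violated by $\widetilde\cO(\sqrt T)$. Their regret bound is linear in the number of constraints and quadratic in the inverse per-round budget.

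\paragraph{Online Learning with Replenishment}
The closest work is \citet{csm}. We use their model and benchmarks, their device of freezing the learner during forced void rounds, and their mixture of the best action with the void action. \citet{liye} allow signed consumption in online linear programming and obtain near-logarithmic regret under non-degeneracy assumptions. \citet{chen} study exogenous random replenishment and show that $\widetilde\Theta(\sqrt T)$ is the optimal dependence on $T$ for bounded distributions. Our concern is the joint dependence on $T$, $m$ and $\nu$. Bandit versions of the problem are studied by \citet{kk} and \citet{bccf}.

\paragraph{Online Vector Balancing}
Our rejection rule is a biased version of the self-balancing walk of \citet{als}. The linear feedback, and the rank-one contractions used to analyze it, are theirs. Reducing discrepancy by discarding a few samples is known as online thinning \citep{dfgr}. In particular, \citet{sv} keep a symmetric random walk with unit Euclidean steps inside a cube, with a dimension-free discard rate. The steps we must balance are neither independent nor symmetric. Appendix~\ref{app:rw} credits the other techniques we use.

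\section{Preliminaries}

Let $\mathcal X$ be a subset of a Euclidean space. In round $t\in[T]:=\{1,\dots,T\}$, the agent sees an input $\gamma_t=(f_t,\bm b_t)$, with $f_t:\mathcal X\to[0,1]$ and $\bm b_t:\mathcal X\to[-1,1]^m$, and then picks $x_t\in\mathcal X$. Its cumulative reward is $\Rew(t):=\sum_{s\le t}f_s(x_s)$. Given $\rho\in[0,1)$ and $\bm\rho:=\rho\bm 1$, it must ensure that
\begin{equation}\label{eq:budget}
\sum_{t\le T}\bm b_t(x_t)\le T\bm\rho .
\end{equation}
Vector inequalities are coordinatewise. There is a void action $\varnothing$ with $f_t(\varnothing)=0$ and $\bm b_t(\varnothing)\le-\beta\bm1$, where $\beta\in[0,1]$ is unknown. We assume that $\nu=\rho+\beta>0$ and write
\[
\bm a_t:=\bm\rho-\bm b_t(\varnothing)\in[0,2]^m .
\]
We call a routine \emph{self-financing} if the sum of $\bm b_t(x_t)-\bm\rho$ over every prefix of its run is at most $\bm 0$. Such a routine satisfies \eqref{eq:budget} and keeps all budgets non-negative at all times. Concatenating prefixes of self-financing runs preserves this property.

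We write $\rms X:=(\E X^2)^{1/2}$ and $x_+:=\max\{x,0\}$. The notation $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$. The function $\kappa$ is decreasing, and \eqref{eq:kappa} gives, for $0<x\le y\le2$,
\begin{equation}\label{eq:kfacts}
\Lambda(x)\ge\log(4m)\ge1,\qquad \kappa(x)^2\ge\frac{\Lambda(x)}{2x}\ge\frac14,\qquad \kappa(x)\le (y/x)^{3/2}\kappa(y).
\end{equation}
The last inequality uses $\Lambda(x)=\Lambda(y)+\log(y/x)\le(y/x)\Lambda(y)$.

\subsection{Fluid Formulation}

A \emph{policy} $\pi$ maps each input to a distribution over actions. For a distribution $\mathcal Q$ over inputs, let
\[
V(\mathcal Q):=\max_\pi\big\{\E f(x):\ \E\,\bm b(x)\le\bm\rho\big\},\qquad\text{where }\gamma=(f,\bm b)\sim\mathcal Q\text{ and } x\sim\pi(\gamma).
\]
The void action is always a feasible policy. As in \citet{csm}, we assume that all maxima are attained and that maximizers are selected by fixed measurable rules. In particular, the selected optimal policy depends on $\mathcal Q$ alone. If $\mathcal X$ is finite and $\mathcal Q$ is an empirical distribution, this is a linear program.

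\subsection{Stochastic Setting}

The inputs are i.i.d.\ from an unknown distribution $\cP$. Let $\OPT(\bm\gamma)$ be the largest reward of an action sequence that satisfies \eqref{eq:budget} on $\bm\gamma=(\gamma_1,\dots,\gamma_T)$. The regret is
\[
R_T:=\E\,\OPT(\bm\gamma)-\E\,\Rew(T).
\]
Put $v:=V(\cP)$. Consider the hindsight-optimal action in a uniformly random round. Its conditional law given that round's input is a feasible policy for $\cP$, so
\begin{equation}\label{eq:fluid}
\E\,\OPT(\bm\gamma)\le Tv .
\end{equation}
We also define the \emph{mean margin} $\bar\nu:=\min_{i\in[m]}\E\,a_{t,i}\ge\nu$.

\subsection{Adversarial Setting}

The inputs are arbitrary. Let $x_t^*$ maximize $f_t$ over $\mathcal X$. The $\alpha$-regret is measured against the unconstrained optimum:
\[
\alpha\text{-}R_T:=\alpha\sum_{t\le T}f_t(x_t^*)-\Rew(T),\qquad \alpha:=\frac{\rho+\beta}{1+\beta}.
\]
Although $\beta$ is unknown, in round $t$ the agent can compute
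\[
\beta_t:=\min_{i\in[m]}\big(-b_{t,i}(\varnothing)\big),\qquad \alpha_t:=\frac{\rho+\beta_t}{1+\beta_t},\qquad q_t:=\alpha_tf_t(x_t^*).
\]
Since $\beta_t\ge\beta$ implies $\alpha_t\ge\alpha$, it suffices to compete with $\sum_tq_t$.

\section{Algorithm}\label{sec:alg}

The algorithm has three parts: a routine for stochastic inputs, a routine that tracks $\sum_tq_t$, and a rule for moving between them.

\paragraph{Balanced re-solving}
Algorithm~\ref{alg:core} takes an estimate $\hat\nu\in(0,2]$ of the margin. With $\hat\kappa:=\kappa(\hat\nu)$ and $\hat\Lambda:=\Lambda(\hat\nu)$, its parameters are
\begin{equation}\label{eq:params}
\epsilon_n:=\begin{cases}8\,(256+n/\hat\kappa^2)^{-1/2}&\text{if }\hat\nu\sqrt m<1,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad \eta_n:=\frac{\epsilon_n^2}{64m\hat\Lambda}.
\end{equation}
It keeps an account $\bm W$ of unspent budget. A round is \emph{forced} if some coordinate of $\bm W$ is below $1$, and \emph{active} otherwise. In an active round, Lines~\ref{l:solve}--\ref{l:draw} propose an action and Lines~\ref{l:w}--\ref{l:z} decide whether to accept it. A proposal is less likely to be accepted when its centered consumption $\bm g_n$ is aligned with the current imbalance $\bm Z_{n-1}$. The account never becomes negative, so the routine is self-financing.

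\begin{algorithm}[ht]
\caption{\textsc{Balanced Re-solving}}\label{alg:core}
\begin{algorithmic}[1]
\Require $\rho$, $\hat\nu$
\State $\bm W\gets\bm0$, $\bm Z_0\gets\bm0$, $n\gets0$
\For{each round, with input $(f,\bm b)$}
\If{$\min_iW_i<1$}
\State $x\gets\varnothing$ \Comment{Forced round; the input is not stored}
\Else
\State $n\gets n+1$; store the input as $\gamma'_n=(f'_n,\bm b'_n)$
\State $\pi_n\gets$ optimal policy for the empirical distribution $\hat\cP_n$ of $\gamma'_1,\dots,\gamma'_n$\label{l:solve}
\State Draw $y_n\sim\pi_n(\gamma'_n)$; $\bm\mu_n\gets$ mean consumption of $\pi_n$ under $\hat\cP_n$\label{l:draw}
\State $\bm g_n\gets\bm b'_n(y_n)-\bm\mu_n$
\State $w_n\gets1-\epsilon_n-\eta_n\ip{\bm Z_{n-1}}{\bm g_n}$; $p_n\gets\min\{1,(w_n)_+\}$\label{l:w}
\State Draw $I_n\sim\mathrm{Bernoulli}(p_n)$; $\bm Z_n\gets\bm Z_{n-1}+(w_n+I_n-p_n)\bm g_n$\label{l:z}
\State $x\gets y_n$ if $I_n=1$, and $x\gets\varnothing$ otherwise
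\EndIf
\State Output $x$; $\bm W\gets\bm W+\bm\rho-\bm b(x)$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Pacing}
The routine \Pace{} first plays $\varnothing$ until the sum of $\rho+\beta_t$ over its rounds reaches a reserve $\omega$. In each later round it chooses $\chi_t\in\{0,1\}$, and plays $x_t^*$ if $\chi_t=1$ and $\varnothing$ otherwise. Summing over these later rounds, let
\[
U_t:=\sum_{s\le t}(1+\beta_s)(\chi_s-\alpha_s),\qquad U'_t:=\sum_{s\le t}f_s(x_s^*)(\chi_s-\alpha_s).
\]
There are two versions.
\begin{itemize}
\item \emph{Deterministic.} Take $\omega=\sqrt{5T/4}$, and choose $\chi_t$ to minimize $U_t^2+(U'_t)^2$.
\item \emph{Randomized.} Take $\omega=2$. Maintain the law of $U_{t-1}$ over the routine's own coins, with the inputs regarded as fixed. Set $\chi_t=1$ when $U_{t-1}$ falls in the lowest $\alpha_t$ fraction of this law, randomizing at the threshold so that $\Prob(\chi_t=1)=\alpha_t$. The support of the law grows by at most one point per round.
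\end{itemize}

\paragraph{The full algorithm}
Algorithm~\ref{alg:main} follows \Pace{} during a warm-up in which it estimates the margin. It then runs up to $K+1$ phases. Each phase simulates a fresh copy of Algorithm~\ref{alg:core} and records its gain $D_k$ over the targets $q_t$. The probability that the simulated actions are actually played doubles from one phase to the next. The algorithm stops after round $T$, and we set $D_k=0$ for phases that have not started by then.

\begin{algorithm}[ht]
\caption{\textsc{Guarded Balanced Re-solving}}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $\rho$, an integer $K\ge0$, a version of \Pace
\State Draw $J\in\{0,\dots,K\}$ with $\Prob(J\le k)=2^{k-K}$; $h_0\gets8+\log m$
\State Follow \Pace{} through the first round $\tau_0$ such that $\min_i\sum_{t\le\tau_0}a_{t,i}\ge h_0$
\State $\hat\nu\gets h_0/\tau_0$; $H\gets\kappa(\hat\nu)\sqrt T$
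\For{$k=0,\dots,K$}
\State Start a fresh copy of Algorithm~\ref{alg:core} with parameter $\hat\nu$; $D_k\gets0$
\Repeat
\State Give the next input $\gamma_t$ to the copy, and let $\tilde x_t$ be its output
\State Play $\tilde x_t$ if $k\ge J$; otherwise keep following \Pace
\State $D_k\gets D_k+f_t(\tilde x_t)-q_t$
\Until{$D_k\le-H$ (\emph{failure}), or $k<K$ and $D_k\ge H+1$ (\emph{success})}
\State On failure, follow \Pace{} in all remaining rounds (a fresh copy if $k\ge J$) and exit
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $\hat\nu\le2$, because $a_{t,i}\le2$. The actions played form a concatenation of prefixes of self-financing runs (see Lemma~\ref{lem:pace} for \Pace). Hence, in both settings,
\[
\sum_{s\le t}\bm b_s(x_s)\le t\bm\rho\qquad\text{for every }t\in[T].
\]
\emph{Configuration I} uses $K=0$ and deterministic \Pace. \emph{Configuration II} uses $K=\lceil\log_2T\rceil$ and randomized \Pace.

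\section{Theoretical results}\label{sec:th}

We first bound the imbalance left by the rejection rule. We then give the stochastic and adversarial guarantees, followed by the lower bound. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Bounding the Consumption Imbalance}

We call $(\bm g_n)_{n\ge1}$ a sequence of \emph{reverse martingale differences} if there are $\sigma$-fields $\cG_0\supseteq\cG_1\supseteq\cdots$ such that $\bm g_n$ is $\cG_{n-1}$-measurable and $\E[\bm g_n\mid\cG_n]=\bm0$. Independent centered vectors are an example.

\begin{lemma}\label{lem:balance}
Apply Lines~\ref{l:w}--\ref{l:z} of Algorithm~\ref{alg:core} to reverse martingale differences $\bm g_n\in[-2,2]^m$, using coins independent of $\cG_0$. Define
\[
N_n:=\sum_{s\le n}(1-I_s),\qquad M_n:=\max_{k\le n}\Big\|\sum_{s\le k}I_s\bm g_s\Big\|_\infty .
\]
Then, for every integer $n\ge\hat\kappa^2$, we have $\rms{N_n}\lesssim\hat\kappa\sqrt n$ and $\rms{M_n}\lesssim\hat\nu\hat\kappa\sqrt n$.
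\end{lemma}

The factor $\hat\nu$ in the second bound offsets the cost $1/\bar\nu$ of refilling one unit of budget. For the proof, we write each linear functional of $\bm Z_n$ as a reverse martingale plus rounding noise. Both parts have quadratic variation of order at most $1/\eta_n$ on every sample path.

\subsection{Stochastic Setting}

\begin{lemma}\label{lem:core}
Run Algorithm~\ref{alg:core} by itself, with a fixed $\hat\nu\in(0,2]$, on i.i.d.\ inputs with $\bm b_t(\varnothing)\le\bm0$ and $\bar\nu>0$. Let $c:=\hat\kappa\,(1+\hat\nu/\bar\nu)$. Then, for every $t\ge1$,
\[
\rms{\max_{s\le t}\big(sv-\Rew(s)\big)_+}\lesssim c\sqrt t .
\]
\end{lemma}

The proof uses Lemma~\ref{lem:balance} twice. Applied to proposals from the unknown optimal policy, it shows that $V(\hat\cP_n)$ falls below $v$ by only $\cO(c/\sqrt n)$. Applied to the actual proposals, it shows that the algorithm collects nearly all of $\sum_nV(\hat\cP_n)$.

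\begin{theorem}\label{thm:stoc}
In the stochastic setting, for every $K\ge0$ and either version of \Pace, Algorithm~\ref{alg:main} satisfies
\[
R_T\ \lesssim\ (K+1)\,\sqrt{T\log\frac{8m}{\rho+\beta}}\ \min\left\{\frac{m^{1/4}}{\sqrt{\rho+\beta}},\ \frac1{\rho+\beta}\right\}.
\]
The bound still holds if the assumption $\bm b_t(\varnothing)\le-\beta\bm1$ is weakened to $\bm b_t(\varnothing)\le\bm0$ and $\E\,\bm b_t(\varnothing)\le-\beta\bm1$.
\end{theorem}

To see why the phases cost little, let $\Delta=v-\E q_t$. A phase fails with probability $\cO(c^2/(H\Delta))$, and a failure costs about $T\Delta$. A successful phase typically lasts $\cO(H/\Delta)$ rounds, each costing about $\Delta$. In both products the unknown gap $\Delta$ cancels.

\subsection{Adversarial Setting}

\begin{theorem}\label{thm:adv}
There is an absolute constant $C$ such that Algorithm~\ref{alg:main} satisfies the following for every $K\ge0$.
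\begin{enumerate}
\item[(i)] With deterministic \Pace, $\alpha\text{-}R_T\le C\kappa(\nu)\sqrt T$ for every input sequence and every outcome of the coins. In particular, this holds against adaptive adversaries.
\item[(ii)] With randomized \Pace, for every fixed input sequence,
\[
\E[\alpha\text{-}R_T]\le6+2^{-K}\min\{T,\ C\kappa(\nu)\sqrt T\}.
\]
In particular, $\E[\alpha\text{-}R_T]\le7$ when $K=\lceil\log_2T\rceil$.
\end{enumerate}
\end{theorem}

In part (ii), the expected gains of the successful phases pay for almost all of the expected loss of the last phase.

\begin{remark}
Part (ii) is optimal up to the additive constant. Suppose that every non-void action has reward $1$ and consumption $\bm1$, and that $\bm b_t(\varnothing)=-\beta\bm1$. Then \eqref{eq:budget} allows at most $\alpha T$ non-void rounds, so every algorithm has $\alpha\text{-}R_T\ge0$.
\end{remark}

\subsection{Lower Bound}

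\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $m\ge1$, $\rho\in[0,1/2]$, $\beta\in[0,1]$ and $(\rho+\beta)T\ge C_0$. Then there is a stochastic instance with $\bm b_t(\varnothing)=-\beta\bm1$ on which every online algorithm that satisfies \eqref{eq:budget} almost surely has
\[
R_T\ \ge\ c_0\min\left\{m^{1/4}\sqrt{\frac T{\rho+\beta}},\ \frac{\sqrt T}{\rho+\beta},\ T\right\}.
\]
This holds even if the algorithm knows the distribution.
\end{theorem}

The instance uses a Hadamard matrix to embed $d$ streams of rare replenishments into the resources. The agent can compensate for their fluctuations for free, but only at a limited rate. The hindsight optimum spreads this compensation over the whole horizon. An online algorithm cannot do so for the fluctuations that occur near the end.

\section{Discussion and Open Problems}

Theorems~\ref{thm:stoc} and~\ref{thm:lower}, together with the trivial bound $R_T\le T$, determine the minimax stochastic regret up to a factor $\cO(\sqrt{\log(8m/\nu)})$ in the range of Theorem~\ref{thm:lower}. Up to this factor, knowing $\beta$, or even the whole distribution, does not help in the worst case. We have not optimized the absolute constants. Three questions remain open.
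\begin{itemize}
\item What is the exact logarithmic factor in the minimax regret?
\item Can the expected $\alpha$-regret be constant without the extra factor $\log T$ in the stochastic regret?
\item Algorithm~\ref{alg:core} solves an empirical allocation problem in every active round, which is more expensive than a dual gradient step. Can a first-order method attain the same rate?
\end{itemize}

\appendix

\section{Additional Related Works}\label{app:rw}

The doubling of probabilities in Algorithm~\ref{alg:main} follows the phased-aggression idea of \citet{ekmw}, who obtain constant regret against a fixed baseline in prediction with expert advice. Randomized \Pace{} is a variant of systematic sampling \citep{madow} for unequal step sizes. Deterministic \Pace{} is the standard greedy rule for balancing vectors in the Euclidean norm.

Hadamard matrices are a classical source of discrepancy lower bounds; see \citet{spencer}. Lower bounds that exploit fluctuations arriving too late to be corrected are familiar from the multisecretary problem \citep{ag}. For a fixed distribution with finitely many request types, regret bounded in $T$ is possible in classical ORA \citep{ag,lz}. Those bounds depend on the instance, whereas ours are uniform over instances.

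\section{Omitted Proofs and Lemmas}\label{app:proofs}

We use the following consequence of the maximal Azuma--Hoeffding inequality and a union bound.
\begin{quote}
\textbf{(A)} Consider $N$ real sequences, each consisting of at most $k$ martingale differences bounded by $2$ in absolute value. The largest absolute partial sum, over all the sequences, has $L^2$ norm $\lesssim\sqrt{k\log(2N)}$.
\end{quote}
Fact (A) also holds for reverse martingale differences. Indeed, their suffix sums form a martingale, and each prefix sum is a difference of two suffix sums.

\subsection{Proof of Lemma~\ref{lem:balance}}

If $\hat\nu\sqrt m\ge1$, then $I_s=1$ for all $s$ and $\hat\nu\hat\kappa=\hat\Lambda^{1/2}$, so the claim follows from (A).

Assume from now on that $\hat\nu\sqrt m<1$. Then $\hat\nu<1$ and $\hat\kappa^2=\hat\Lambda\sqrt m/\hat\nu\ge\hat\Lambda$. By \eqref{eq:params}, the sequences $\epsilon_s$ and $\eta_s$ are decreasing, $\epsilon_s\le1/2$, and $\eta_s\|\bm g_s\|_2^2\le4m\eta_s\le1$. Since $\epsilon_s\le8\hat\kappa/\sqrt s$, we also have
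\begin{equation}\label{eq:epssum}
\sum_{s\in S}\epsilon_s\le16\hat\kappa\sqrt{|S|}\qquad\text{for every finite set $S$ of positive integers.}
\end{equation}
Put $\xi_s:=I_s-p_s$. Conditionally on $\cG_0$, which fixes all the vectors $\bm g_s$, the $\xi_s$ are forward martingale differences. Each has conditional range of length at most $1$.

\paragraph{Step 1: a tail bound for $\bm Z_k$.}
Fix $k\ge1$ and a $\cG_k$-measurable vector $\bm u$ with $\|\bm u\|_2\le1$. We claim that
\begin{equation}\label{eq:tail}
\Prob\Big(|\ip{\bm u}{\bm Z_k}|>x\sqrt{\hat\Lambda/\eta_k}\Big)\le2e^{-\hat\Lambda(x-2)}\qquad\text{for all }x\ge0 .
\end{equation}
The update in Line~\ref{l:z} can be written as
\[
\bm Z_s=(\mathrm{Id}-\eta_s\bm g_s\bm g_s^\top)\bm Z_{s-1}+(1-\epsilon_s+\xi_s)\bm g_s .
\]
Going backwards, define $\bm u_k:=\bm u$, $\bm u_{s-1}:=(\mathrm{Id}-\eta_s\bm g_s\bm g_s^\top)\bm u_s$ and $d_s:=\ip{\bm u_s}{\bm g_s}$. Then $\ip{\bm u_s}{\bm Z_s}=\ip{\bm u_{s-1}}{\bm Z_{s-1}}+(1-\epsilon_s+\xi_s)d_s$, and hence
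\begin{equation}\label{eq:unroll}
\ip{\bm u}{\bm Z_k}=\sum_{s\le k}(1-\epsilon_s)d_s+\sum_{s\le k}\xi_sd_s .
\end{equation}
The vector $\bm u_s$ depends only on $\bm u,\bm g_{s+1},\dots,\bm g_k$, so it is $\cG_s$-measurable. Therefore $d_s$ is $\cG_{s-1}$-measurable and $\E[d_s\mid\cG_s]=0$. Moreover,
\[
\|\bm u_{s-1}\|_2^2=\|\bm u_s\|_2^2-\eta_s\big(2-\eta_s\|\bm g_s\|_2^2\big)d_s^2\le\|\bm u_s\|_2^2-\eta_kd_s^2 .
\]
Thus, on every sample path, $\sum_{s\le k}d_s^2\le1/\eta_k$ and $|d_s|\le2\sqrt m$.

Let $\theta=\pm(\hat\Lambda\eta_k)^{1/2}$, so that $\theta^2\sum_sd_s^2\le\hat\Lambda$ and $|\theta d_s|\le\epsilon_k/4\le1/2$. All the $d_s$ are $\cG_0$-measurable, so Hoeffding's lemma gives
\[
\E\big[e^{\theta\sum_s\xi_sd_s}\mid\cG_0\big]\le e^{\hat\Lambda/8}.
\]
For the first sum in \eqref{eq:unroll}, the inequality $e^y\le(1+y)e^{y^2}$, valid for $|y|\le1/2$, gives
\[
\E\,e^{\theta\sum_s(1-\epsilon_s)d_s}\le e^{\hat\Lambda}\,\E\prod_{s\le k}\big(1+\theta(1-\epsilon_s)d_s\big)=e^{\hat\Lambda}.
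\]
The equality follows by conditioning on $\cG_1,\cG_2,\dots,\cG_k$ in turn. Together, the two bounds give $\E e^{\theta\ip{\bm u}{\bm Z_k}}\le e^{2\hat\Lambda}$ for both signs of $\theta$. Markov's inequality yields \eqref{eq:tail}.

\paragraph{Step 2: clipping and rejections.}
Let $e_s:=(\eta_s|\ip{\bm Z_{s-1}}{\bm g_s}|-\epsilon_s)_+$. Since $\epsilon_s\le1/2$,
\begin{equation}\label{eq:clip}
|p_s-w_s|\le e_s,\qquad 1-p_s\le2\epsilon_s+e_s .
\end{equation}
We have $e_1=0$. For $s\ge2$, the vector $\bm u=\bm g_s/(2\sqrt m)$ is $\cG_{s-1}$-measurable. By \eqref{eq:tail}, the variable $X:=|\ip{\bm u}{\bm Z_{s-1}}|(\eta_{s-1}/\hat\Lambda)^{1/2}$ satisfies
\[
\E(X-4)_+^2\le\int_0^\infty4y\,e^{-\hat\Lambda(y+2)}\,dy\le4e^{-2\hat\Lambda}\le\hat\nu^2 .
\]
Also $\eta_s|\ip{\bm Z_{s-1}}{\bm g_s}|\le2(m\hat\Lambda\eta_s)^{1/2}X=\epsilon_sX/4$. Hence $\rms{e_s}\le\hat\nu\epsilon_s$, and \eqref{eq:epssum} gives
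\begin{equation}\label{eq:excess}
\Big\|\sum_{s\le n}e_s\Big\|_{L^2}\le16\hat\nu\hat\kappa\sqrt n .
\end{equation}
By \eqref{eq:clip}, $N_n\le\sum_{s\le n}(2\epsilon_s+e_s)+|\sum_{s\le n}\xi_s|$. The last term has $L^2$ norm at most $\sqrt n$, so $\rms{N_n}\lesssim\hat\kappa\sqrt n$.

\paragraph{Step 3: the maximum over time.}
Let $\bm Y_k:=\sum_{s\le k}I_s\bm g_s$. Since $\bm Y_k-\bm Z_k=\sum_{s\le k}(p_s-w_s)\bm g_s$,
\begin{equation}\label{eq:YZ}
\|\bm Y_k-\bm Z_k\|_\infty\le2\sum_{s\le n}e_s\qquad\text{for all }k\le n .
\end{equation}
Call the multiples of $\lceil\hat\nu^2n\rceil$ in $[0,n]$ \emph{grid points}. There are at most $m(1+\hat\nu^{-2})\le e^{2\hat\Lambda}$ pairs consisting of a coordinate and a grid point. Apply \eqref{eq:tail} to the coordinate vectors and take a union bound. The maximum of $\|\bm Z_j\|_\infty$ over grid points $j$ then exceeds $x(\hat\Lambda/\eta_n)^{1/2}$ with probability at most $2e^{-\hat\Lambda(x-4)}$. Its $L^2$ norm is therefore $\lesssim(\hat\Lambda/\eta_n)^{1/2}$. As $n\ge\hat\kappa^2$,
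\[
\frac{\hat\Lambda}{\eta_n}=m\hat\Lambda^2\Big(256+\frac n{\hat\kappa^2}\Big)\le\frac{257\,m\hat\Lambda^2n}{\hat\kappa^2}=257\,\hat\nu^2\hat\kappa^2n .
\]
With \eqref{eq:excess} and \eqref{eq:YZ}, this shows that the maximum of $\|\bm Y_j\|_\infty$ over grid points has $L^2$ norm $\lesssim\hat\nu\hat\kappa\sqrt n$.

For general $k\le n$, let $j$ be the last grid point with $j\le k$. Then $k-j\le\hat\nu^2n$ and
\[
\bm Y_k-\bm Y_j=\sum_{j<s\le k}\bm g_s+\sum_{j<s\le k}\xi_s\bm g_s-\sum_{j<s\le k}(1-p_s)\bm g_s .
\]
By (A), the maximum over $k$ of the $\ell_\infty$ norms of the first two sums has $L^2$ norm $\lesssim(\hat\nu^2n\hat\Lambda)^{1/2}\le\hat\nu\hat\kappa\sqrt n$. By \eqref{eq:epssum} and \eqref{eq:clip}, the third sum has $\ell_\infty$ norm at most $64\hat\nu\hat\kappa\sqrt n+2\sum_{s\le n}e_s$ for every $k$. A final use of \eqref{eq:excess} gives $\rms{M_n}\lesssim\hat\nu\hat\kappa\sqrt n$. \qed

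\subsection{Proof of Lemma~\ref{lem:core}}

We first bound the time needed to refill all resources.

\begin{lemma}\label{lem:refill}
Let $\bm a_1,\bm a_2,\ldots\in[0,2]^m$ be i.i.d.\ with $\min_i\E a_{1,i}=\bar\nu>0$. For $h>0$, let $\tau(h)$ be the first $n$ such that $\min_i\sum_{s\le n}a_{s,i}\ge h$. Then
\[
\rms{\tau(h)}\lesssim\frac{h+\log(4m)}{\bar\nu},\qquad\text{and}\qquad \Prob\big(\tau(h)\le y\big)\le\Big(\frac{e\bar\nu y}h\Big)^{h/2}\quad\text{for all }y>0 .
\]
\end{lemma}
\begin{proof}
For $a\in[0,2]$ we have $e^{-a/2}\le1-a/4$, so $\E e^{-a_{s,i}/2}\le e^{-\bar\nu/4}$. Markov's inequality and a union bound give $\Prob(\tau(h)>n)\le m\,e^{h/2-\bar\nu n/4}$ for every integer $n\ge0$. Integrating this tail and using $\bar\nu\le2$ proves the first claim.

For the second claim, take a coordinate $i$ with mean $\bar\nu$ and let $S:=\sum_{s\le\lfloor y\rfloor}a_{s,i}/2$. The event $\tau(h)\le y$ implies $S\ge h/2$. Now apply the Chernoff bound $\Prob(S\ge z)\le(e\,\E S/z)^z$ for sums of independent $[0,1]$-valued variables.
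\end{proof}

Whether a round is forced is decided before its input is seen. We may therefore generate the inputs from two independent infinite i.i.d.\ sequences, using $(\gamma'_n)$ in active rounds and $(\gamma''_n)$ in forced rounds. The variables $y_n,\bm g_n,I_n$ are then defined for all $n$, and they are independent of $(\gamma''_n)$.

We consider two ways of making proposals. The \emph{empirical rule} is Lines~\ref{l:solve}--\ref{l:draw}. The \emph{oracle rule}, used only in the analysis, replaces $\hat\cP_n$ by $\cP$ in those lines. Under both rules, $\bm\mu_n\le\bm\rho$ and $\bm g_n\in[-2,2]^m$. Under the oracle rule, the $\bm g_n$ are i.i.d.\ and centered.

\begin{lemma}\label{lem:reverse}
Let $v_n:=V(\hat\cP_n)$. Under the empirical rule, both $(\bm g_n)$ and $(f'_n(y_n)-v_n)$ are reverse martingale differences, with respect to $\sigma$-fields that are independent of the acceptance coins.
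\end{lemma}
\begin{proof}
Let $\cG_0:=\sigma((\gamma'_j,y_j)_{j\ge1})$, and let $\cG_n:=\sigma(\hat\cP_n,(\gamma'_j,y_j)_{j>n})$ for $n\ge1$. Proposals do not depend on acceptance decisions, so $\cG_0$ is independent of the acceptance coins. Since $\hat\cP_n$ is determined by $\hat\cP_{n-1}$ and $\gamma'_n$, the $\sigma$-fields decrease, and the $n$th terms of both sequences are $\cG_{n-1}$-measurable.

Fix the random seeds used to draw $y_j$ for $j>n$. Permuting $\gamma'_1,\dots,\gamma'_n$ preserves the joint law of the inputs, and it changes neither $\hat\cP_n$ nor any later proposal. Hence, given $\cG_n$, the input $\gamma'_n$ has law $\hat\cP_n$. The policy $\pi_n$ is $\cG_n$-measurable, and $y_n$ is drawn from $\pi_n(\gamma'_n)$ with an independent seed. Therefore $\E[\bm b'_n(y_n)\mid\cG_n]=\bm\mu_n$ and $\E[f'_n(y_n)\mid\cG_n]=v_n$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Under the assumptions of Lemma~\ref{lem:core}, for either proposal rule and every $t\ge1$,
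\[
\rms{\max_{s\le t}\Big(\sum_{n\le s}f'_n(y_n)-\Rew(s)\Big)_+}\lesssim c\sqrt t .
\]
\end{lemma}
\begin{proof}
If $t<\hat\kappa^2$, the left side is at most $t\le\hat\kappa\sqrt t$. Assume that $t\ge\hat\kappa^2$, and let $F_t$ be the number of forced rounds among the first $t$ rounds. By round $s\le t$, at most $F_t$ of the first $s$ proposals have not yet been reached, and at most $N_t$ have been rejected. So the maximum in the statement is at most $N_t+F_t$. Lemma~\ref{lem:balance} gives $\rms{N_t}\lesssim\hat\kappa\sqrt t$.

It remains to bound $F_t$. The $n$th active round adds at least $-I_n\bm g_n$ to $\bm W$, because $\bm\mu_n\le\bm\rho$ and the void action does not consume. The $j$th forced round adds $\bm a''_j:=\bm\rho-\bm b''_j(\varnothing)\ge\bm0$. At the start of the last forced round up to time $t$, we therefore have
\[
1>\min_iW_i\ge\min_i\sum_{j<F_t}a''_{j,i}-M_t .
\]
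Thus $F_t\le\tau(1+M_t)$, where $\tau$ is defined from the sequence $(\bm a''_j)$. This sequence is independent of $M_t$. Applying Lemma~\ref{lem:refill} conditionally on $M_t$, and then Lemma~\ref{lem:balance}, gives
\[
\rms{F_t}\lesssim\frac{\rms{M_t}+\log(4m)}{\bar\nu}\lesssim\frac{\hat\nu\hat\kappa\sqrt t}{\bar\nu}.
\]
The last step also uses $\log(4m)\le2\hat\nu\hat\kappa^2\le2\hat\nu\hat\kappa\sqrt t$, which follows from \eqref{eq:kfacts}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
First run the routine with the oracle rule for $n$ rounds. The rewards of its proposals are i.i.d.\ with mean $v$. By Lemma~\ref{lem:transfer} and $c\ge1/2$, its total reward satisfies $\rms{(nv-\Rew(n))_+}\lesssim c\sqrt n$.

This run is self-financing. Its actions therefore define a feasible policy for the empirical distribution of its $n$ inputs, where we average over rounds with equal inputs. The value of this policy is $\Rew(n)/n$. The $n$ inputs are i.i.d.\ from $\cP$, so their empirical distribution has the same law as $\hat\cP_n$. We conclude that
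\begin{equation}\label{eq:vn}
\rms{(v-v_n)_+}\lesssim c/\sqrt n .
\end{equation}

Now use the empirical rule. For every $s\le t$,
\[
sv-\Rew(s)\le\sum_{n\le t}(v-v_n)_++\sum_{n\le s}\big(v_n-f'_n(y_n)\big)+\Big(\sum_{n\le s}f'_n(y_n)-\Rew(s)\Big).
\]
Take positive parts, the maximum over $s$, and $L^2$ norms. The first term contributes $\lesssim c\sqrt t$ by \eqref{eq:vn} and the triangle inequality. The second contributes $\lesssim\sqrt t$ by Lemma~\ref{lem:reverse} and (A). The third contributes $\lesssim c\sqrt t$ by Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:stoc} and~\ref{thm:adv}}

\begin{lemma}\label{lem:pace}
Fix a sequence of at most $T$ inputs with $\bm b_t(\varnothing)\le\bm0$. Both versions of \Pace{} are self-financing on this sequence. The shortfall $\sum_t(q_t-f_t(x_t))$ is at most $\sqrt{5T}+1$ for the deterministic version, and at most $3$ in expectation for the randomized version.
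\end{lemma}
\begin{proof}
Since $q_t\le\min\{1,\rho+\beta_t\}$, the initial void rounds have total shortfall at most $\omega+1$. Once completed, they have saved at least $\omega$ units of every resource. In a later round, the increment of $U_t$ is $1-\rho$ if $\chi_t=1$, and $-(\rho+\beta_t)$ if $\chi_t=0$. In both cases it is at least $b_{t,i}(x_t)-\rho$ for all $i$. So the routine is self-financing provided that $U_t\le\omega$ for all $t$. The shortfall over the later rounds is $-U'_t$.

\emph{Deterministic version.} Drawing $\chi_t\sim\mathrm{Bernoulli}(\alpha_t)$ would increase $U^2+(U')^2$ by at most $5\alpha_t(1-\alpha_t)\le5/4$ in expectation. The minimizing choice does at least as well. Hence $|U_t|,|U'_t|\le\sqrt{5T/4}=\omega$, and the total shortfall is at most $2\omega+1$.

\emph{Randomized version.} Here $\E U_t=\E U'_t=0$, so the expected shortfall is at most $\omega+1=3$. We show by induction that the support of $U_t$ has diameter at most $2$. Two support points that receive the same decision keep their distance. If $u$ receives $\chi_t=1$ and $\tilde u$ receives $\chi_t=0$, then $0\le\tilde u-u\le2$, and their new difference $\tilde u-u-(1+\beta_t)$ lies in $[-2,2]$. This completes the induction. Since $U_t$ is centered, it follows that $U_t\le2=\omega$.
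\end{proof}

Algorithm~\ref{alg:main} runs at most two copies of \Pace, each on an interval of rounds. In all other rounds it plays the output of a phase $k\ge J$. Writing $S_{\mathrm P}$ for the total shortfall of the copies of \Pace, we obtain
\begin{equation}\label{eq:decomp}
\sum_{t\le T}q_t-\Rew(T)=S_{\mathrm P}-\sum_{k\ge J}D_k .
\end{equation}
The two intervals are determined by the inputs, by $J$, and by the coins of Algorithm~\ref{alg:core}. We condition on these and apply Lemma~\ref{lem:pace}. For the deterministic version, $S_{\mathrm P}\le2\sqrt{5T}+2$ always. For the randomized version, $\E S_{\mathrm P}\le6$ on fixed or i.i.d.\ inputs.

The increments of $D_k$ lie in $[-1,1]$. Hence, among the phases that start,
\begin{equation}\label{eq:phases}
\text{the last has }D_k\ge-(H+1),\qquad\text{and all earlier ones have }D_k\ge H+1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
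We use only that $\bm b_t(\varnothing)\le\bm0$ and $\bar\nu\ge\nu$, so the proof covers the weaker assumption. The $q_t$ are i.i.d.; let $\Delta:=v-\E q_1\le1$. By \eqref{eq:fluid} and \eqref{eq:decomp},
\begin{equation}\label{eq:Rsplit}
R_T\le\E S_{\mathrm P}+\E\Psi,\qquad\text{where }\Psi:=T\Delta-\sum_{k\ge J}D_k ,
\end{equation}
and $\E S_{\mathrm P}\lesssim\sqrt T$. Extend the inputs to an infinite i.i.d.\ sequence and let the warm-up and the phases continue beyond round $T$. The symbols $D_k$ still denote the values after round $T$. Condition on the warm-up, which fixes $\tau_0$, $\hat\nu$, $H$ and $c$, and write $\E_0$ for the conditional expectation. We claim that
\begin{equation}\label{eq:Psi}
\E_0\Psi\lesssim\min\{\tau_0,T\}+(K+1)\,\hat\kappa\,(1+\hat\nu/\bar\nu)^2\sqrt T .
\end{equation}
If $\Delta\le0$, then $\Psi\le H+1$ by \eqref{eq:phases}, and the claim holds. Steps 1 and 2 prove it for $\Delta>0$.

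\paragraph{Step 1: a single phase.}
Each phase starts after a stopping time, so its inputs are i.i.d.\ and independent of the past. Let $D(s)$ be its gain after $s$ rounds if it were never stopped. For real $t>0$, put $G_t:=\max_{0\le s\le t}(s\Delta-D(s))$, where $s$ ranges over integers. By Lemma~\ref{lem:core}, and by (A) applied to the variables $q_s-\E q_s$, there is $\bar c\lesssim c$ such that $\rms{G_t}\le\bar c\sqrt t$ for all $t>0$.

Let $t_0:=H/\Delta$, and suppose that $D(s)\le s\Delta/2-H$ for some $s$. If $s\le t_0$, then $G_{t_0}\ge H$. If $2^{j-1}t_0<s\le2^jt_0$ with $j\ge1$, then $G_{2^jt_0}\ge2^{j-2}H$. By Markov's inequality for the squares, such an $s$ exists with probability at most
\[
\frac{\bar c^2t_0}{H^2}\Big(1+16\sum_{j\ge1}2^{-j}\Big)=\frac{17\bar c^2}{H\Delta}=:\delta .
\]
If there is no such $s$, the phase never fails. If moreover $k<K$, it succeeds within $s_0:=\lceil(4H+2)/\Delta\rceil$ rounds.

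\paragraph{Step 2: all phases.}
Let $n$ be the number of rounds of $[T]$ that remain when phase $K$ starts, with $n=0$ if it does not start within the horizon. By Step 1, with probability at least $1-K\delta$ we have $T-n\le\min\{\tau_0,T\}+Ks_0$. Since $\Delta\le1$ and $s_0\Delta\le4H+3$,
\[
\E_0[(T-n)\Delta]\le\min\{\tau_0,T\}+K(4H+3)+K\delta T\Delta .
\]
If $n=0$, then $D_K=0$. If $n\ge1$, then $D_K\ge n\Delta-G_T$ unless phase $K$ fails, where $G_T$ refers to that phase. If it fails, then $D_K\ge-(H+1)$. Applying Step 1 conditionally on the history before phase $K$ gives
\[
\E_0[n\Delta-D_K]\le\bar c\sqrt T+\delta T\Delta+H+1 .
\]
Finally, $\sum_{J\le k<K}D_k\ge-(H+1)$ by \eqref{eq:phases}. Adding the three bounds,
\[
\E_0\Psi\le\min\{\tau_0,T\}+(K+1)\Big(4H+3+\frac{17\bar c^2T}H\Big)+\bar c\sqrt T .
\]
Since $H=\hat\kappa\sqrt T\ge1/2$ and $\bar c\lesssim\hat\kappa(1+\hat\nu/\bar\nu)$, this proves \eqref{eq:Psi}.

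\paragraph{Step 3: averaging over the warm-up.}
Let $r:=\hat\nu/\bar\nu=h_0/(\bar\nu\tau_0)$. Lemma~\ref{lem:refill} with $h=h_0$ gives $\E r^{-2}\lesssim1$. Because $h_0\ge8$, it also gives $\Prob(r\ge x)\le(e/x)^4$ for $x\ge e$, so $\E r^2\lesssim1$. By \eqref{eq:kfacts} and the monotonicity of $\kappa$,
\[
\E\big[\hat\kappa(1+r)^2\big]\le4\kappa(\bar\nu)\,\E\max\{r^2,r^{-3/2}\}\lesssim\kappa(\bar\nu).
\]
Moreover, $\E\tau_0\lesssim\log(4m)/\bar\nu\lesssim\kappa(\bar\nu)^2$, so $\E\min\{\tau_0,T\}\le\sqrt{T\,\E\tau_0}\lesssim\kappa(\bar\nu)\sqrt T$. Combining these bounds with \eqref{eq:Rsplit} and \eqref{eq:Psi}, we get
\[
R_T\lesssim(K+1)\kappa(\bar\nu)\sqrt T\le(K+1)\kappa(\nu)\sqrt T. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Since $\alpha_t\ge\alpha$, the $\alpha$-regret is at most the quantity in \eqref{eq:decomp}. If no phase starts, both claims follow from the bounds on $S_{\mathrm P}$. Otherwise, $a_{t,i}\ge\nu$ implies $\tau_0\le\lceil h_0/\nu\rceil\le2h_0/\nu$. Thus $\hat\nu\ge\nu/2$, and \eqref{eq:kfacts} gives $H+1\lesssim\kappa(\nu)\sqrt T$.

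For (i), \eqref{eq:decomp} and \eqref{eq:phases} give $\alpha\text{-}R_T\le2\sqrt{5T}+2+(H+1)\lesssim\kappa(\nu)\sqrt T$ in every realization.

For (ii), condition on the coins of all copies of Algorithm~\ref{alg:core}. This fixes the phases and their gains, which do not depend on $J$. Let $k^*$ be the last phase that starts. By \eqref{eq:phases},
\[
\E_J\sum_{k\ge J}D_k=\sum_{k\le k^*}2^{k-K}D_k\ge2^{-K}(H+1)\Big(\sum_{k<k^*}2^k-2^{k^*}\Big)=-2^{-K}(H+1).
\]
If $H+1>T$, no phase can succeed, so $k^*=0$ and the left side is at least $-2^{-K}T$. In all cases, $\E[\alpha\text{-}R_T]\le6+2^{-K}\min\{T,H+1\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The symbols introduced in this subsection are local to it.

\paragraph{Parameters.}
Let $\theta:=256$ and $C_0:=2048\,\theta^2$. Let $d\in\{1,2,4,\dots\}$ be the largest power of two such that
\begin{equation}\label{eq:d}
d\le\min\Big\{\max\{1,m/2\},\ \max\{1,\nu^{-2}\},\ (\nu T/C_0)^2\Big\}.
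\end{equation}
Define
\[
p:=\frac{\nu\sqrt d}2,\qquad p_0:=\frac pd,\qquad\sigma^2:=p_0(1-p_0),\qquad S:=d\sigma\sqrt T,\qquad\delta:=\frac{\theta S}T,\qquad\lambda:=\frac1{52p}.
\]
By \eqref{eq:d} and $\nu\le3/2$, we have $p\le3/4$, and so $p_0/4\le\sigma^2\le p_0$. Also $p_0T=\nu T/(2\sqrt d)\ge1024\,\theta^2$. This implies $\theta S\le\theta d\sqrt{p_0T}\le pT$. It also implies that $n:=\lfloor T/(64\theta^2)\rfloor$ satisfies $n\ge T/(256\theta^2)$ and $n\sigma^2\ge1$.

\paragraph{The instance.}
Let $\mathsf H\in\{\pm1\}^{d\times d}$ be the Sylvester--Hadamard matrix, so that $\mathsf H^\top\mathsf H=d\,\mathrm{Id}$. Define a $2d\times d$ matrix $A$ by
\[
A\bm z:=\frac1{12}\left(\begin{pmatrix}\mathsf H\bm z\\-\mathsf H\bm z\end{pmatrix}-\frac{\ip{\bm1}{\bm z}}{\sqrt d}\,\bm1\right).
\]
Its entries lie in $[-1/6,1/6]$. If $m>2d$, repeat rows until there are $m$ of them. If $m=1$, then $d=1$ and the first row is zero; delete it, leaving $A=-1/6$.

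Write $\bm z^-$ for the coordinatewise negative part of $\bm z$, so that $\|\bm z\|_1=\ip{\bm1}{\bm z}+2\|\bm z^-\|_1$. For every $x\ge0$,
\begin{equation}\label{eq:had}
A\bm z\le x\bm1\quad\Longrightarrow\quad\|\bm z^-\|_1\le6\sqrt d\,x .
\end{equation}
For $m=1$ this is immediate. For $m\ge2$, we have $\|\mathsf H\bm z\|_\infty\ge\|\bm z\|_2\ge\|\bm z\|_1/\sqrt d$. The largest coordinate of $A\bm z$ is therefore at least $(\|\bm z\|_1-\ip{\bm1}{\bm z})/(12\sqrt d)=\|\bm z^-\|_1/(6\sqrt d)$.

The actions are $\varnothing$ and the vectors $\bm z\in\mathbb R^d$ with $\|\bm z\|_1\le p$. In each round an independent centered vector $\bm\zeta_t$ is drawn. It equals $\bm e_j-p_0\bm1$ with probability $p_0$ for each $j\in[d]$, and it equals $-p_0\bm1$ with probability $1-p$. The void action has reward $0$ and consumption $-\beta\bm1$. The other actions have
\[
f_t(\bm z):=\frac12+\lambda\ip{\bm1}{\bm z}-\lambda\big(\|\bm z\|_1-\delta\big)_+,\qquad\bm b_t(\bm z):=\bm\rho+A(\bm\zeta_t-\bm z).
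\]
Rewards lie in $[0,1]$ because $\lambda p=1/52$. Consumptions lie in $[-1,1]^m$ because $\|\bm\zeta_t-\bm z\|_1\le3$ and $\rho\le1/2$.

We need two moment bounds. Let $Y$ be one coordinate of a sum of $k\ge n$ of the vectors $\bm\zeta_t$. It is a centered binomial variable with variance $k\sigma^2\ge1$, so
\begin{equation}\label{eq:mom}
\E Y^4\le k\sigma^2+3k^2\sigma^4\le4k^2\sigma^4,\qquad\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac{\sigma\sqrt k}2 .
\end{equation}
The second bound uses H\"older's inequality. Put $\bm X:=\sum_{t\le T}\bm\zeta_t$.

\paragraph{The hindsight optimum.}
If $\|\bm X\|_1\le pT$, play $\bm X/T$ in every round. This consumes exactly $T\bm\rho$ and earns
\[
T/2+\lambda\ip{\bm1}{\bm X}-\lambda\big(\|\bm X\|_1-\theta S\big)_+ .
\]
If $\|\bm X\|_1>pT$, then $T/2=26\lambda pT\le26\lambda\|\bm X\|_1$, and hence $\OPT(\bm\gamma)\ge0\ge T/2+\lambda\ip{\bm1}{\bm X}-27\lambda\|\bm X\|_1$. Since $\theta S\le pT$, in both cases
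\[
\OPT(\bm\gamma)\ge T/2+\lambda\ip{\bm1}{\bm X}-27\lambda\|\bm X\|_1\,\mathbb I\{\|\bm X\|_1>\theta S\}.
\]
By \eqref{eq:mom} and Minkowski's inequality, $\E\|\bm X\|_1^4\le4S^4$. Therefore
\begin{equation}\label{eq:off}
\E\,\OPT(\bm\gamma)\ge\frac T2-27\lambda\,\frac{\E\|\bm X\|_1^4}{(\theta S)^3}\ge\frac T2-\frac{108\,\lambda S}{\theta^3}\ge\frac T2-\frac{\lambda S}{256\,\theta}.
\end{equation}

\paragraph{An online algorithm.}
Let $N$ be the number of void rounds. Let $\bm z_t$ be the action in round $t$ if it is not void, and let $\bm z_t:=\bm0$ otherwise. Define
\[
\bm Q':=\sum_{t:\,x_t\ne\varnothing}(\bm\zeta_t-\bm z_t),\qquad\bm Q:=\bm X-\sum_{t\le T}\bm z_t .
\]
Constraint \eqref{eq:budget} says that $A\bm Q'\le\nu N\bm1$. By \eqref{eq:had}, $\|(\bm Q')^-\|_1\le12pN$. Since $\bm Q\ge\bm Q'-p_0N\bm1$, it follows that $\|\bm Q^-\|_1\le13pN$, that is, $N/2\ge2\lambda\|\bm Q^-\|_1$. Hence
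\begin{align*}
\Rew(T)&=\frac{T-N}2+\lambda\ip{\bm1}{\bm X-\bm Q}-\lambda\sum_{t\le T}\big(\|\bm z_t\|_1-\delta\big)_+\\
&\le\frac T2+\lambda\ip{\bm1}{\bm X}-\lambda\Big(\|\bm Q\|_1+\sum_{t\le T}\big(\|\bm z_t\|_1-\delta\big)_+\Big).
\end{align*}
Let $\bm Q_0:=\sum_{t\le T-n}(\bm\zeta_t-\bm z_t)$ and $\bm X':=\sum_{t>T-n}\bm\zeta_t$. Then $\bm Q_0+\bm X'=\bm Q+\sum_{t>T-n}\bm z_t$, so the triangle inequality gives
\[
\|\bm Q\|_1+\sum_{t\le T}\big(\|\bm z_t\|_1-\delta\big)_+\ge\|\bm Q_0+\bm X'\|_1-n\delta .
\]
Because the algorithm is online, $\bm Q_0$ is independent of $\bm X'$. For a centered variable $Y$ and a constant $y$, we have $\E|y+Y|\ge\max\{|y|,\E|Y|-|y|\}\ge\E|Y|/2$. Applying this to each coordinate and using \eqref{eq:mom},
\[
\E\|\bm Q_0+\bm X'\|_1-n\delta\ge d\sigma\sqrt n\Big(\frac14-\theta\sqrt{\frac nT}\Big)\ge\frac{d\sigma\sqrt n}8\ge\frac S{128\,\theta}.
\]
Thus $\E\,\Rew(T)\le T/2-\lambda S/(128\,\theta)$.

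\paragraph{Conclusion.}
Subtracting this from \eqref{eq:off} and using $\sigma\ge\sqrt{p_0}/2$, we get
\[
R_T\ge\frac{\lambda S}{256\,\theta}\ge\frac1{256\cdot104\,\theta}\sqrt{\frac{dT}p}\ge\frac{d^{1/4}}{256\cdot104\,\theta}\sqrt{\frac T\nu}.
\]
By maximality in \eqref{eq:d}, $d\ge\frac12\min\{m/2,\ \nu^{-2},\ (\nu T/C_0)^2\}$. Therefore $d^{1/4}\sqrt{T/\nu}$ is at least an absolute constant times $\min\{m^{1/4}\sqrt{T/\nu},\ \sqrt T/\nu,\ T\}$. \qed

\end{document}
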